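\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of a Lower Bound for the Number of Linear Regions of Ternary ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ternary neural networks (NNs) save memory and computation by taking every parameter from $\{-1,0,+1\}$. Nakahara, Kobayashi and Matsushima gave a lower bound on their maximum number of linear regions that is polynomial in the width and exponential in the depth. In this paper, we give a short, self-contained proof of that bound by counting slopes. One node per input coordinate keeps a running sum of ReLU outputs, and the slopes of this sum are told apart by division with remainder. No linear region has to be identified, and no result on the regions of composite functions is needed. The proof improves the base of the bound from $\lfloor n/(2(n_0+1))\rfloor$ to $\lfloor n/(2n_0)\rfloor$, where $n$ is the width and $n_0$ is the input dimension. It also covers NNs with ReLU in every hidden layer at no cost in width.
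\end{abstract}

\section{Introduction}

The cost of storing and evaluating large neural networks (NNs) has led to models whose weights take very few values. Ternary weights, for example, are used in the language model BitNet b1.58 \citep{ma}. It is natural to ask how much expressivity survives such a restriction.

For NNs with Rectified Linear Unit (ReLU) activations, a standard measure of expressivity is the number of linear regions. \citet{montufar} showed that this number can be exponential in the depth by composing sawtooth functions. \citet{telgarsky} used such compositions to separate deep NNs from shallow ones, and \citet{yarotsky} approximated $x^2$ by a weighted sum of them. More recently, \citet{nakahara} obtained an exponential lower bound for ternary NNs. They count the regions of the NN of Mont\'ufar et al.\ with a product formula for composite functions, and then simulate that NN with ternary weights. We know of no other proof of their theorem.

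The contribution of this paper is a simpler proof. The delicate part of counting regions is to show that different pieces of a function do not belong to the same region. We avoid it by making the NN compute a function whose pieces have different gradients. That the gradients differ is a one-line statement about integers. The argument gives a slightly better bound, and it does not depend on whether regions are required to be connected. As in the earlier work, only the parameters are quantized, and node outputs are real numbers.

Section 2 fixes the definitions. Section 3 recalls the known bound and the ideas that we borrow. Section 4 contains the theorem and its complete proof, and Section 5 concludes.

\section{Preliminaries}

We use the setting of \citet{nakahara}. In particular, ``linear'' means affine.

\begin{definition}[Ternary neural networks]
A NN of depth $L$ and width $n$ is a function
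\[
\bm F_{\bm\theta}=\bm f^{(L)}\circ\bm g^{(L-1)}\circ\bm f^{(L-1)}\circ\dots\circ\bm g^{(1)}\circ\bm f^{(1)}:\mathbb R^{n_0}\to\mathbb R^{n_L},
\]
where $\bm f^{(l)}:\mathbb R^{n_{l-1}}\to\mathbb R^{n_l}$ is linear and $n_1=\dots=n_{L-1}=n$. Each activation $\bm g^{(l)}$ is either the identity or ReLU, which applies $z\mapsto\max\{0,z\}$ to every component. The parameter $\bm\theta$ lists all weights and biases. The NN is \emph{ternary} if these lie in $\{-1,0,1\}$. It is \emph{alternating} if $\bm g^{(l)}$ is the identity for odd $l$ and ReLU for even $l$.
\end{definition}

\begin{definition}[Linear regions]\label{def:region}
A linear region of $\bm F$ is an inclusion-maximal set with nonempty interior on which $\bm F$ is linear. We write $\mathcal L(\bm F)$ for the set of linear regions.\footnote{\citet{nakahara} do not state the condition on the interior. It excludes degenerate sets such as $\{-1,1\}$ for the function $|x|$. Dropping it can only increase the count, so our lower bound also holds for their definition as written.}
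\end{definition}

If $\bm F$ agrees with a linear function $\bm A$ on a nonempty open set, then that set determines $\bm A$. Hence $\{\bm x:\bm F(\bm x)=\bm A(\bm x)\}$ is a linear region, and different such $\bm A$ give different regions. To bound $|\mathcal L(\bm F)|$ from below, it is therefore enough to find open sets on which $\bm F$ is linear with different gradients.

\section{Previous Studies}

The result that we reprove is the following. Nothing in this section is assumed in our proof.

\begin{proposition}[{\citealp[Theorem 1]{nakahara}}]\label{prop:known}
Let $L'$ be the largest odd integer not exceeding $L$, and let $q=\lfloor\frac{n}{2(n_0+1)}\rfloor$. Alternating ternary NNs of depth $L$ and width $n$ satisfy
\[
\max_{\bm\theta}|\mathcal L(\bm F_{\bm\theta})|\ge q^{\frac12n_0(L'-1)}.
\]
\end{proposition}

The original proof has three stages. The first is a lemma asserting that $|\mathcal L(\bm f\circ\bm g)|=|\mathcal L(\bm f)||\mathcal L(\bm g)|$ when $\bm g$ maps each of its regions bijectively onto the domain of $\bm f$. The second applies this lemma repeatedly to an integer-weight NN, taken from \citet{montufar}, that iterates a sawtooth in each coordinate and adds the results. The third converts this NN into a ternary one.

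The pieces counted in this way are the cells of a grid in the unit cube. They share at most $2^{n_0}$ gradients, so separating them takes a geometric argument, whose validity depends on the definition of a region.

\begin{example}[Two cells in one region]\label{ex:merge}
Let $h$ be the sawtooth equal to $3x$, $2-3x$ and $3x-2$ on the successive thirds of $[0,1]$. Then $h(x_1)+h(x_2)$ equals $3x_1+3x_2-2$ on both $[0,\frac13]\times[\frac23,1]$ and $[\frac23,1]\times[0,\frac13]$. These two cells lie in a single region in the sense of Definition~\ref{def:region}.
\end{example}

The grid count is correct if regions are required to be open and connected. \citet{stargalla} compare six definitions in use and show that Definition~\ref{def:region}, their ``affine regions'', gives the smallest count. We prove the bound for this smallest count.

We borrow three ideas. The sawtooth is that of \citet{montufar}. Producing an integer weight by repeating a node is the device of \citet{nakahara}. Keeping a running sum along the iterates of a sawtooth appears in \citet{yarotsky} and in the ``sum'' neuron of \citet{milkert}. Those sums have decaying coefficients, chosen to approximate a smooth function. Our sum has all coefficients equal to $1$, which keeps the NN ternary and lets us separate the slopes by a congruence.

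\section{Main Results}

We begin with two functions of one variable. For an integer $r\ge2$ and $0\le i<r$, let $u_i(y)=\max\{0,ry-i\}$, and put
\begin{align}
h=u_0+2\sum_{i=1}^{r-1}(-1)^iu_i,\qquad s=\sum_{i=1}^{r-1}u_i.\label{eq:hs}
\end{align}
On $I_i=(\frac ir,\frac{i+1}r)$, the functions $u_0,\dots,u_i$ have slope $r$ and the others vanish. Thus
\begin{align}
\text{on $I_i$, \quad $h$ has slope $(-1)^ir$ \quad and \quad $s$ has slope $ri$.}\label{eq:slopes}
\end{align}
Since $h$ is continuous and $h(0)=0$, it runs back and forth between $0$ and $1$, mapping each $I_i$ onto $(0,1)$.

Our NN iterates $h$ and adds up the values of $s$ along the way. The slope of the sum then records which intervals $I_i$ the iterates visited.

\begin{theorem}[A lower bound for alternating ternary NNs]\label{theo}
Let $L'=2k+1$ be the largest odd integer not exceeding $L$, and let $r=\lfloor\frac{n}{2n_0}\rfloor$. Alternating ternary NNs of depth $L$ and width $n$ satisfy
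\[
\max_{\bm\theta}|\mathcal L(\bm F_{\bm\theta})|\ge r^{n_0k}.
\]
\end{theorem}

\begin{proof}
We may assume $r\ge2$ and $k\ge1$, since otherwise the bound is at most $1$. Write $h^t$ for the $t$-th iterate of $h$, with $h^0$ the identity, and set
\[
a_0=0,\qquad a_t=s+s\circ h+\dots+s\circ h^{t-1}.
\]

\emph{The network.} Give each input coordinate $x$ its own $2r$ nodes per layer. For $t=0,\dots,k-1$ and $y=h^t(x)$, these nodes output
\begin{align*}
\text{layer }2t+1:&\qquad\overbrace{y,\dots,y}^{r},\ \overbrace{1,\dots,1}^{r-1},\ a_t(x),\\
\text{layer }2t+2:&\qquad u_0(y),\ u_1(y),u_1(y),\ \dots,\ u_{r-1}(y),u_{r-1}(y),\ a_t(x).
\end{align*}
All parameters are ternary. Layer $1$ holds only $x$, $1$ and $0$, and each constant $1$ is a bias. An even layer forms $ry-i$ by adding the $r$ copies of $y$ and subtracting $i$ of the ones, and its ReLU leaves $a_t(x)\ge0$ unchanged. By \eqref{eq:hs}, the next layer obtains $h(y)$ and $a_{t+1}(x)=a_t(x)+s(y)$ with weights $0,\pm1$. Since the coordinates use disjoint nodes, a single node of layer $2k+1$ can likewise compute
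\[
S(\bm x)=a_k(x_1)+\dots+a_k(x_{n_0}).
\]
If $L$ is even, the last layer copies this node. With all other parameters zero, $\bm F_{\bm\theta}=(S,0,\dots,0)$.

\emph{The count.} We claim that at least $r^t$ different multiples of $r$ occur as slopes of $a_t$ on nonempty open subintervals of $(0,1)$. For $t=0$, take the slope $0$. Suppose that $a_t$ has slope $m\in r\mathbb Z$ on such an interval $J$, and let $0\le i<r$. By \eqref{eq:slopes}, on the nonempty open interval $I_i\cap h^{-1}(J)$ the function $a_{t+1}=s+a_t\circ h$ has slope
\[
r\,\bigl(i+(-1)^im\bigr).
\]
The integer in parentheses has remainder $i$ modulo $r$, so it determines $i$, and then $m$. Different pairs $(i,m)$ therefore give different multiples of $r$, and the claim follows by induction.

Choosing one of the $r^k$ slopes of $a_k$ for each coordinate gives $r^{n_0k}$ open boxes on which $S$ is linear with different gradients. Hence $|\mathcal L(\bm F_{\bm\theta})|\ge r^{n_0k}$.
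\end{proof}

\begin{remark}
Since $r\ge q$ and $k=\frac12(L'-1)$, Theorem~\ref{theo} implies Proposition~\ref{prop:known} for all $n_0$, $n_L$, $n$ and $L$. The bound also holds if regions are required to be connected, or open and connected. Each of our boxes lies in such a region, and boxes with different gradients cannot lie in the same one.
\end{remark}

\begin{remark}
The same parameters give the same bound when every hidden layer uses ReLU. Indeed, $h$ maps $[0,1]$ into itself, so all node outputs are nonnegative for inputs in $[0,1]^{n_0}$. Replacing the identity activations by ReLU thus changes nothing on this cube, which contains all our boxes. For this case, \citet[Remark 2]{nakahara} use a further construction that doubles the width.
\end{remark}

\section{Conclusion and Future Work}

We proved the lower bound of \citet{nakahara} from one explicit NN and one induction on its slopes. A remainder modulo $r$ takes the place of both the product formula for regions and the intermediate bound for general NNs. The resulting bound has base $\lfloor n/(2n_0)\rfloor$, counts distinct gradients of a single output, and holds with either the identity or ReLU in the odd layers.

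Our NN still spends every other layer on making copies. When all hidden layers use ReLU, it would be interesting to know how much the exponent can be increased by letting these layers create regions too. NNs with quantized activations also remain outside the reach of this argument.

\end{document}
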